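\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Global Lipschitz Bounds for Sinkhorn Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Sinkhorn (doubly stochastic) self-attention with tied queries and keys is globally Lipschitz. On $n$ tokens its Lipschitz constant is $\log n-\log\log n+O(1)$ in each fixed dimension and at most $2\log n+9$ in every dimension, at any temperature and with no bound on the inputs. We also give a log-Lipschitz modulus that does not depend on $n$. As a corollary, the mean-field Sinkformer equation with tied heads is well posed for all initial laws with a finite second moment. The usual alternating normalisation needs $n^{1/4-o(1)}$ steps to reach a logarithmic constant, whereas $O(\log n)$ averaged steps suffice.
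\end{abstract}

\section{Introduction}

A self-attention layer maps tokens $X=(x_1,\dots,x_n)\in(\R^d)^n$ to the averages $\sum_jP_{ij}x_j$, where $P$ is obtained by normalising the rows of the matrix $\exp(x_i^\top Ax_j)$. The \emph{Sinkformer} of \citet{sander} normalises the columns as well. Its attention matrix solves the entropy-regularised transport problem
\begin{equation}\label{eq:eot}
P^A(X)=\operatorname*{arg\,max}_{P\text{ doubly stochastic}}\ \sum_{i,j}P_{ij}\big(x_i^\top Ax_j-\log P_{ij}\big),
\end{equation}
and is computed with Sinkhorn's algorithm. The Lipschitz constant of such a layer controls its robustness to perturbed inputs, the invertibility of residual blocks, and the behaviour of deep networks on long sequences.

For row normalisation this constant is large. \citet{kim} showed that dot-product attention is not globally Lipschitz. They introduced $L^2$ attention, in which queries and keys share their weights and the scores are negative squared distances, and bounded its constant by $O(\sqrt n\log n)$ in the Frobenius norm. Their experiments left open whether the true order is logarithmic. For dot-product attention on a ball of radius $R$, \citet{castin24} proved that the constant grows like $\sqrt n$ until it reaches a level exponential in $R^2$.

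For Sinkhorn attention, the available estimates come from the stability theory of entropic transport and need bounded inputs. \citet{carlier} proved that the potentials are Lipschitz in the marginals on compact sets. \citet{divol} obtained the constant $1+2R^2/\varepsilon$ for the entropic map at regularisation $\varepsilon$, when only the target varies. \citet{castin25} proved that the mean-field Sinkformer equation is well posed for compactly supported data, and studied Gaussian data separately. The estimates of \citet{gvalani} are uniform in $\varepsilon$, but they concern the interior regularity of the map between two fixed regular densities. None of these results decides whether Sinkhorn attention is globally Lipschitz, or how its constant depends on $n$.

We answer both questions. Global Lipschitz continuity for all $n$ forces queries and keys to be tied. When they are tied, the constant is of order exactly $\log n$, and we determine it up to an additive term $O(d)$. By contrast, we show that the constant of $L^2$ attention is $n^{1/4+o(1)}$ in high dimension, so the gain is due to double stochasticity. We also remove the compactness assumption from the mean-field theory of tied heads, and we show that the gain depends on which algorithm computes the normalisation.

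Several ingredients come from earlier work. The gradient structure of Sinkhorn attention was observed by \citet{sander}. Positive definiteness of the kernel was used to study entropic self-transport by \citet{feydy}. Weighted orthogonal projections appear in the analysis of Sinkhorn derivatives by \citet{eisenberger}. The averaged iteration is that of \citet{knight} and \citet{feydy}. To bound it uniformly in the number of steps we use the scheme of \citet{deligiannidis}: track the scalings in Hilbert's projective metric, and sum the one-step perturbations against a contraction. Their contraction is Birkhoff's, which degenerates on unbounded inputs, and we replace it by one with a universal rate.

\section{Notation}

We write $|\cdot|$ for the Euclidean norm. For $X\in(\R^d)^n$ this is the Frobenius norm, $|X|^2=\sum_i|x_i|^2$, with inner product $\langle\cdot,\cdot\rangle$. We set $\|X\|_n=|X|/\sqrt n$ and $\langle\cdot,\cdot\rangle_n=\langle\cdot,\cdot\rangle/n$. For a map of $(\R^d)^n$ into itself, $\Lip(\cdot)$ is its global Lipschitz constant, which is the same for both norms. Operator norms are denoted by $\|\cdot\|$.

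An $n\times n$ matrix acts across tokens, $(PX)_i=\sum_jP_{ij}x_j$, and a weight matrix acts on each token, $(WX)_i=Wx_i$. Products, quotients and functions of vectors in $\R^n$ are taken entrywise. Between matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order.

We write $\mathcal P_2(\R^d)$ for the probability measures with a finite second moment and $\mathbf W_2$ for the Wasserstein distance. The symbol $\lesssim$ hides a universal constant. Throughout, $n\ge3$, $\log_+=\max(\log,0)$ and
\[
\ell_n=\log n-\log\log n .
\]

\section{Main results}

The solution of \eqref{eq:eot} is the unique doubly stochastic matrix of the form $\exp(f_i+x_i^\top Ax_j+g_j)$ \citep{sinkhorn}. It is a smooth function of $X$ by the implicit function theorem. We define
\[
S_A(X)=P^A(X)X,\qquad S=S_I .
\]
Since row and column factors do not affect the scaling, $P^I(X)$ is also the doubly stochastic scaling of
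\[
K_{ij}=\exp(-|x_i-x_j|^2/2).
\]
A \emph{tied head} is a map $X\mapsto VS(WX)$. Its scores are $x_i^\top W^\top Wx_j$ and, as in \citet{kim}, its values are linear functions of the keys. Its Lipschitz constant is at most $\|V\|\|W\|\Lip(S)$. Attention at temperature $\varepsilon$ is the map $\sqrt\varepsilon\,S(X/\sqrt\varepsilon)$, whose constant equals $\Lip(S)$ for every $\varepsilon>0$.

\begin{theorem}\label{thm:lip}
For all $n\ge3$ and $d\ge1$, the map $S:(\R^d)^n\to(\R^d)^n$ is the gradient of a convex function, and
\[
\ell_n-3\ \le\ \Lip(S)\ \le\ \min\{\ell_n+3d+4,\ 2\ell_n+9\}.
\]
\end{theorem}

In particular, for every $W$ and every $\gamma>0$, the residual block $X\mapsto X+\gamma W^\top S(WX)$ is the gradient of a $1$-strongly convex function. It is therefore a bijection with a $1$-Lipschitz inverse.

The lower bound rules out a Lipschitz estimate that is uniform in $n$. A uniform estimate does hold at the price of one logarithm.

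\begin{theorem}\label{thm:loglip}
For all $n,d$ and all distinct $X,X'\in(\R^d)^n$, with $\rho=\|X-X'\|_n$,
\[
\|S(X)-S(X')\|_n\le384\,\rho\,\{d+\log_+(1/\rho)\}.
\]
\end{theorem}

This allows us to pass to infinitely many tokens. For $\mu\in\mathcal P_2(\R^d)$, let $\pi_\mu$ minimise $\frac12\int|x-y|^2\,\mathrm d\pi+\mathrm{KL}(\pi|\mu\otimes\mu)$ over the couplings of $\mu$ with itself, and let $T_\mu(x)=\int y\,\pi_\mu(\mathrm dy|x)$. If $\mu$ is the empirical measure of $X$, then $T_\mu(x_i)=S(X)_i$. Given finitely many tied heads $W_h\in\R^{d\times d'}$, $V_h\in\R^{d'\times d}$, the mean-field Sinkformer equation is
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}(b[\mu_t]\mu_t)=0,\qquad b[\mu](x)=\sum_hV_h\,T_{(W_h)_\#\mu}(W_hx).
\end{equation}
A solution is a $\mathbf W_2$-continuous curve in $\mathcal P_2(\R^{d'})$ that satisfies \eqref{eq:pde} in the sense of distributions.

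\begin{corollary}\label{cor:pde}
Every $\mu_0\in\mathcal P_2(\R^{d'})$ is the initial value of exactly one solution of \eqref{eq:pde} on $[0,\infty)$. Let $\kappa=384\,d\sum_h\|V_h\|\max(1,\|W_h\|)$. Any two solutions satisfy
\[
\mathbf W_2(\mu_t,\mu_t')\le e\,\mathbf W_2(\mu_0,\mu_0')^{\exp(-\kappa t)}
\]
as long as the right-hand side is at most $1$.
\end{corollary}

The empirical measures of the $n$-token dynamics are solutions. They therefore converge to the mean-field solution whenever their initial values converge in $\mathbf W_2$.

In practice the normalisation is stopped after finitely many steps. The \emph{alternating} iteration is
\begin{equation}\label{eq:alt}
u^0=\mathbf 1,\qquad u^k=1/(Ku^{k-1}),\qquad S^k(X)=\diag(u^k)K\diag(u^{k-1})X .
\end{equation}
It performs $k$ normalisations of $K$, the last one on the rows, and $S^1$ is $L^2$ attention. The \emph{averaged} iteration has the same cost per step and is given by
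\begin{equation}\label{eq:avg}
a^0=\mathbf 1,\qquad a^{k+1}=\sqrt{a^k/(Ka^k)},\qquad \hat S^k(X)=\diag(Ka^k)^{-1}K\diag(a^k)X .
\end{equation}
Both converge pointwise to $S$, but their Lipschitz constants behave very differently.

\begin{theorem}\label{thm:iter}
\begin{enumerate}
\item[(i)] For all $d\ge1$ and all $k\ge3\log_2n+7$, we have $\Lip(\hat S^k)\lesssim\log n$.
\item[(ii)] For all $d\ge1$, we have $\Lip(S^1)\lesssim n^{1/4}\log n$.
\item[(iii)] For all $n\ge4$, $d\ge\log^2n+3$ and $k\ge1$, we have $\Lip(S^k)\ge n^{1/4}/(200k)$.
\end{enumerate}
\end{theorem}

The derivatives of the alternating iterates converge at each fixed input \citep{pauwels}. Part (iii) shows that, in the worst case, this takes polynomially many steps.

Our last result concerns untied weights. Its first part is the analogue of the bound of \citet{divol} when both marginals and the evaluation points move.

\begin{proposition}\label{prop:untied}
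Let $A\in\R^{d\times d}$.
\begin{enumerate}
\item[(i)] On $\{X:\max_i|x_i|\le R\}$, the map $S_A$ is $(1+2\|A\|R^2)$-Lipschitz for every $n$. For $A=\diag(1,-1)$ and even $n$, its constant on this set is at least $2R^2$.
\item[(ii)] If $S_A$ is globally Lipschitz for every $n$, then $A=W^\top W$ for some $W$.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem~\ref{thm:lip} gives $\Lip(S)\sim\log n$ whenever $d=o(\log n)$. In larger dimension it leaves a factor $2$ between the bounds. Theorem~\ref{thm:iter} identifies the exponent of $n$ in $\Lip(S^k)$ for $k=1$. For $k\ge2$ we prove only the lower bound.
\end{remark}

\section{Proof}

In Section~\ref{sec:loc} we use positive definiteness to bound the range over which a token attends. In Section~\ref{sec:jac} we derive a variational formula for the Jacobian and prove Theorem~\ref{thm:lip}. Section~\ref{sec:mf} uses convexity to prove Theorem~\ref{thm:loglip} and Corollary~\ref{cor:pde}. Sections~\ref{sec:avg} and~\ref{sec:alt} treat the two iterations, and Section~\ref{sec:untied} treats untied weights.

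\subsection{Localisation properties of the attention matrix}\label{sec:loc}

Fix $X$ and write $P=P^I(X)$. By uniqueness $P$ is symmetric. Hence $P_{ij}^2=P_{ij}P_{ji}=P_{ii}P_{jj}K_{ij}^2$, that is,
\[
P_{ij}=a_ia_jK_{ij},\qquad a_i=P_{ii}^{1/2}.
\]
Let $\omega$ be a standard Gaussian vector in $\R^d$. For $s>0$ and real scalars or vectors $c_1,\dots,c_n$,
\begin{equation}\label{eq:fourier}
\sum_{i,j}(c_i\cdot c_j)K_{ij}^s=\E\Big|\sum_jc_je^{\im\sqrt s\,\omega\cdot x_j}\Big|^2 .
\end{equation}
Thus $P$ is positive semidefinite. Since it is also doubly stochastic, $0\preceq P\preceq I$. We set
\[
\Gamma_i=\Gamma_i(X)=\sum_jP_{ij}|x_j-x_i|^2 .
\]

\begin{proposition}\label{prop:loc}
For every $i$ and every unit vector $u\in\R^d$,
\[
n^{-1/2}\le a_i\le1,\qquad \sum_jP_{ij}\{u\cdot(x_j-x_i)\}^2\le\ell_n+4 .
\]
In addition, $n^{-1}\sum_ie^{\Gamma_i/4}\le2^{d/2}$.
\end{proposition}

\begin{proof}
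Let $M(z)=\sum_ja_je^{-|z-x_j|^2/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:fourier}, for every $z\in\R^d$,
\[
M(z)=\E\Big[e^{-\im\omega\cdot z}\sum_ja_je^{\im\omega\cdot x_j}\Big]\le\Big(\sum_{i,j}P_{ij}\Big)^{1/2}=\sqrt n .
\]
The first claim follows from $a_iM(x_i)=1$ and $P_{ii}\le1$.

Let $p=a_i^2\in[1/n,1]$. Draw $J$ from the $i$th row of $P$ and set $Z=u\cdot(x_J-x_i)$. Completing the square gives, for all $\lambda\in\R$,
\[
\E e^{\lambda Z}=a_iM(x_i+\lambda u)e^{\lambda^2/2}\le\sqrt{np}\,e^{\lambda^2/2}.
\]
Moreover, $Z=0$ when $J=i$. Hence $\mathbb P(Z^2>s)\le\min\{1-p,\,2\sqrt{np}\,e^{-s/2}\}$ for $s\ge0$. Integrating the first bound up to $s=\log(np)$ and the second beyond it, we get $\E Z^2\le(1-p)\log(np)+4$. Since $\log p-p\log n\le-\log\log n-1$ and $-p\log p\le1$,
\[
(1-p)\log(np)=\log n+(\log p-p\log n)-p\log p\le\ell_n .
\]

Finally, the density of $\mathrm N(0,I/2)$ is at most $2^{d/2}$ times that of $\mathrm N(0,I)$. By Jensen's inequality and \eqref{eq:fourier},
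\[
\sum_ie^{\Gamma_i/4}\le\sum_{i,j}a_ia_jK_{ij}^{1/2}\le2^{d/2}\sum_{i,j}a_ia_jK_{ij}=2^{d/2}n .\qedhere
\]
\end{proof}

The next lemma lets us prove lower bounds for convenient values of $n$ and $d$.

\begin{lemma}\label{lem:pad}
$\Lip(S)$ and $\Lip(S^k)$ are non-decreasing in $n$ and in $d$.
\end{lemma}

\begin{proof}
For $d$, restrict the tokens to a subspace. For $n$, append a token $x_{n+1}$ and send it to infinity, so that $K_{i,n+1}\to0$ for $i\le n$. The first $n$ outputs of $S^k$ converge to $S^k(X)$ by \eqref{eq:alt}. For $S$, the scalings stay in $[(n+1)^{-1/2},1]$, and every limit point of the first $n$ of them makes the original kernel doubly stochastic. By uniqueness, the first $n$ outputs converge to $S(X)$. Apply this to two inputs with the same appended token.
\end{proof}

\subsection{A variational formula for the Jacobian}\label{sec:jac}

Let $\mathcal J$ be the Jacobian of $S$ at $X$. A dot denotes the derivative in a direction $v\in(\R^d)^n$. We set
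\[
\xi_{ij}=v_i\cdot(x_j-x_i),\qquad \eta_{ij}=\dot K_{ij}/K_{ij}=\xi_{ij}+\xi_{ji}.
\]

\begin{proposition}\label{prop:jac}
The operator $\mathcal J$ is symmetric and $\langle v,\mathcal Jv\rangle=\min_{\alpha\in\R^n}q(\alpha)$, where
\begin{align}
q(\alpha)&=\langle v,Pv\rangle+\frac12\sum_{i,j}P_{ij}(\eta_{ij}+\alpha_i+\alpha_j)^2\label{eq:q1}\\
&=\sum_{i,j}P_{ij}(\xi_{ij}+\alpha_i)^2+\E\Big|\sum_ja_j(\alpha_j+\im\,\omega\cdot v_j)e^{\im\omega\cdot x_j}\Big|^2 .\label{eq:q2}
\end{align}
In particular $\mathcal J\succeq0$.
\end{proposition}

\begin{proof}
Let $\alpha^\star=\dot a/a$ and $H_{ij}=\dot P_{ij}/P_{ij}=\eta_{ij}+\alpha_i^\star+\alpha_j^\star$. The row and column sums of $P$ are constant. Hence $H$ is orthogonal, for the weights $P_{ij}$, to every matrix of the form $\alpha_i+\beta_j$. It follows that $\alpha^\star$ minimises \eqref{eq:q1}, and that
\[
(\mathcal Jv)_i=(Pv)_i+\sum_jP_{ij}H_{ij}(x_j-x_i).
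\]
Let $v'$ be a second direction, with associated $\xi',\eta',H'$. Using the symmetry of $P$ and $H$, and then orthogonality,
\[
\langle v',\mathcal Jv\rangle-\langle v',Pv\rangle=\sum_{i,j}P_{ij}H_{ij}\xi'_{ij}=\frac12\sum_{i,j}P_{ij}H_{ij}\eta'_{ij}=\frac12\sum_{i,j}P_{ij}H_{ij}H'_{ij}.
\]
This proves that $\mathcal J$ is symmetric and that $\langle v,\mathcal Jv\rangle=q(\alpha^\star)$.

It remains to prove \eqref{eq:q2}. With $\zeta_{ij}=\xi_{ij}+\alpha_i$, expanding \eqref{eq:q1} gives
\[
q(\alpha)=\sum_{i,j}P_{ij}\zeta_{ij}^2+\sum_{i,j}P_{ij}(v_i\cdot v_j+\zeta_{ij}\zeta_{ji}).
\]
For $\Delta=x_i-x_j$ we have $\E[\im\omega e^{\im\omega\cdot\Delta}]=-\Delta K_{ij}$ and $\E[\omega\omega^\top e^{\im\omega\cdot\Delta}]=(I-\Delta\Delta^\top)K_{ij}$. Therefore
\[
\E\big[(\alpha_i+\im\,\omega\cdot v_i)(\alpha_j-\im\,\omega\cdot v_j)e^{\im\omega\cdot\Delta}\big]=K_{ij}(v_i\cdot v_j+\zeta_{ij}\zeta_{ji}).
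\]
Multiplying by $a_ia_j$ and summing gives \eqref{eq:q2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By Proposition~\ref{prop:jac}, $S$ is the gradient of a convex function, and $\Lip(S)$ is the supremum of $\langle v,\mathcal Jv\rangle$ over all $X$ and all unit $v$.

\emph{Upper bounds.} Taking $\alpha=0$ in \eqref{eq:q1} gives
\begin{equation}\label{eq:basic}
\langle v,\mathcal Jv\rangle\le|v|^2+2\sum_{i,j}P_{ij}\xi_{ij}^2 .
\end{equation}
By Proposition~\ref{prop:loc}, $\sum_{i,j}P_{ij}\xi_{ij}^2\le(\ell_n+4)|v|^2$. Hence $\Lip(S)\le2\ell_n+9$.

Next take $\alpha=0$ in \eqref{eq:q2}. With $\Phi(\omega)=\sum_ja_jv_je^{\im\omega\cdot x_j}\in\mathbb C^d$,
\[
\langle v,\mathcal Jv\rangle\le(\ell_n+4)|v|^2+\E\big[|\omega|^2|\Phi(\omega)|^2\big].
\]
Let $\phi_s$ be the density of $\mathrm N(0,sI)$ and take $s=1+1/d$. For every $z\in\R^d$,
\[
|z|^2\frac{\phi_1(z)}{\phi_s(z)}=s^{d/2}|z|^2e^{-|z|^2/(2d+2)}\le\frac{2(d+1)}{\sqrt e}\le3d .
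\]
Using \eqref{eq:fourier} and $K_{ij}^s\le K_{ij}$, we obtain
\[
\E\big[|\omega|^2|\Phi(\omega)|^2\big]\le3d\sum_{i,j}a_ia_jK_{ij}^s\,v_i\cdot v_j\le3d\sum_{i,j}P_{ij}|v_i||v_j|\le3d|v|^2 .
\]
Hence $\Lip(S)\le\ell_n+3d+4$.

\emph{Lower bound.} By Lemma~\ref{lem:pad} we may take $d=1$. Suppose first that $n=2N+1$. Place one token at $0$, and $N$ tokens at each of $r$ and $-r$. Let $a_0$ be the scaling of the central token and $a_1$ the common scaling of the others. With $p=a_0^2$ and $t=e^{-r^2/2}$, the row constraints are
\[
p+2Na_0a_1t=1,\qquad Na_1^2(1+t^4)+a_0a_1t=1 .
\]
The number $p$ is continuous in $r$, equals $1/n$ at $r=0$, and tends to $1$ as $r\to\infty$. Choose $r$ so that $p=1/\log n$.

The first equation gives $a_0a_1t\le1/(2N)\le1/2$, and the second then gives $Na_1^2\ge1/4$. Therefore $t^2\le1/(4N^2pa_1^2)\le1/(Np)$, and
\[
r^2\ge\log(Np)\ge\ell_n-\log3 .
\]
Let $v$ equal $1$ on the central token and $0$ elsewhere. By \eqref{eq:q2}, $\langle v,\mathcal Jv\rangle$ is at least the variance of $x_J$ when $J$ is drawn from the central row of $P$. This variance is
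\[
(1-p)r^2\ge\ell_n-\log3-1 .
\]
For even $n$, use Lemma~\ref{lem:pad} and $\ell_{n-1}\ge\ell_n-\log(4/3)$. We conclude since $1+\log4<3$.
\end{proof}

\subsection{From tokens to probability measures}\label{sec:mf}

In fixed dimension, few tokens have a large $\Gamma_i$. A perturbation may be concentrated on those tokens, so we treat small and large displacements separately and recombine them by convexity.

\begin{proof}[Proof of Theorem~\ref{thm:loglip}]
Let $\delta=4\rho$, $\tau=2d+8\log_+(1/\delta)$ and $\Lambda=\tau+4$. Since $\max(s,0)\le4e^{s/4}$, Proposition~\ref{prop:loc} gives
\[
\frac1n\sum_i\max(\Gamma_i-\tau,0)\le4\cdot2^{d/2}e^{-\tau/4}\le4\delta^2 .
\]
Consequently, at every configuration,
\begin{equation}\label{eq:ui}
\frac1n\sum_ic_i\Gamma_i\le\Lambda\delta^2\qquad\text{whenever } c_i\in[0,1]\text{ and }\frac1n\sum_ic_i\le\delta^2 .
\end{equation}
Let $F$ be a convex function whose gradient for $\langle\cdot,\cdot\rangle_n$ is $S$, and set
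\[
B(v)=F(X+v)-F(X)-\langle S(X),v\rangle_n .
\]
The function $B$ is convex, and $0\le B(v)\le\langle S(X+v)-S(X),v\rangle_n$. We show that $B(v)\le3\Lambda\delta^2$ for two kinds of $v$ with $\|v\|_n\le\delta$.

Suppose first that $|v_i|\le1$ for all $i$. We integrate \eqref{eq:basic} along the segment from $X$ to $X+v$. Since $\sum_jP_{ij}\xi_{ij}^2\le|v_i|^2\Gamma_i$, applying \eqref{eq:ui} with $c_i=|v_i|^2$ gives $B(v)\le\delta^2+2\Lambda\delta^2\le3\Lambda\delta^2$.

Suppose next that each $v_i$ is either zero or of norm greater than $1$. Then \eqref{eq:ui} applies to $c_i=\mathbf 1\{v_i\ne0\}$. For every configuration $Y$ we have $|S(Y)_i-y_i|^2\le\Gamma_i(Y)$, so that $|\langle S(Y)-Y,v\rangle_n|\le\sqrt\Lambda\,\delta^2$. Taking $Y=X$ and $Y=X+v$ gives $B(v)\le\delta^2+2\sqrt\Lambda\,\delta^2\le3\Lambda\delta^2$.

If $\|v\|_n\le\delta/2$, then $2v$ is the sum of one vector of each kind, with disjoint supports. By convexity, $B(v)\le3\Lambda\delta^2$ for all such $v$.

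Now let $v=X'-X$, and let $w$ be any vector with $\|w\|_n=\rho$. By convexity of $F$,
\[
\langle S(X')-S(X),w\rangle_n\le B(v+w)-B(v)\le3\Lambda\delta^2=48\Lambda\rho^2 .
\]
We maximise over $w$ and use $\Lambda\le8\{d+\log_+(1/\rho)\}$.
\end{proof}

The corollary follows by a Lagrangian argument of the kind used by \citet{loeper} for the Vlasov--Poisson system. We need three known facts.
\begin{enumerate}
\item[(a)] If $\mu_m\to\mu$ in $\mathbf W_2$, then $\pi_{\mu_m}\to\pi_\mu$ in $\mathbf W_2$ \citep{eckstein}.
\item[(b)] An ordinary differential equation in a Banach space has a unique local solution if its vector field has a modulus of continuity $\varpi$ with $\int_0^1\mathrm ds/\varpi(s)=\infty$ \citep[Section~3.1]{bahouri}.
\item[(c)] A weakly continuous solution of $\partial_t\mu_t+\operatorname{div}(b_t\mu_t)=0$ with $\int_0^T\!\int|b_t|^2\,\mathrm d\mu_t\,\mathrm dt<\infty$ is the flow of marginals of a random absolutely continuous curve solving $\mathrm dZ_t/\mathrm dt=b_t(Z_t)$ \citep[Theorem~8.2.1]{ambrosio}.
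\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:pde}]
For a square-integrable random vector $Z$ with law $\mu$, set $\mathcal S(Z)=T_\mu(Z)$. We claim that on any probability space, with $\rho=\|Z-Z'\|_{L^2}$,
\begin{equation}\label{eq:lifted}
\|\mathcal S(Z)-\mathcal S(Z')\|_{L^2}\le384\,\rho\,\{d+\log_+(1/\rho)\}.
\end{equation}
If $(Z,Z')$ takes finitely many values with rational probabilities, this is Theorem~\ref{thm:loglip}. By (a), it extends to finitely many values with arbitrary probabilities.

For general $Z$, choose finitely valued functions $Z_m$ of $Z$ that converge to $Z$ in $L^2$. Then $\mathcal S(Z_m)$ is a Cauchy sequence in $L^2$, and its limit $Y$ is a function of $Z$. For bounded continuous $g$, fact (a) gives
\[
\E[Yg(Z)]=\lim_m\E[\mathcal S(Z_m)g(Z_m)]=\int y\,g(x)\,\mathrm d\pi_\mu(x,y).
\]
Hence $Y=\mathcal S(Z)$, and \eqref{eq:lifted} follows by passing to the limit.

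By \eqref{eq:lifted}, the vector field $\mathcal B(Z)=\sum_hV_h\mathcal S(W_hZ)$ on $L^2$ has the non-decreasing modulus $\varpi(s)=\kappa s\{1+\log_+(1/s)\}$. It has linear growth, because $\|\mathcal S(Z)\|_{L^2}\le\|Z\|_{L^2}$ by Jensen's inequality. By (b), the equation $\mathrm dZ_t/\mathrm dt=\mathcal B(Z_t)$ with $Z_0\sim\mu_0$ has a global solution. Its laws solve \eqref{eq:pde} by the chain rule.

Conversely, let $(\mu_t)$ and $(\mu_t')$ be solutions. By (a), $t\mapsto b[\mu_t]\mu_t$ is weakly continuous, so the velocity has a jointly Borel version. It is square integrable on bounded time intervals by the growth bound. We represent both solutions by (c), and couple the two random curves so that $(Z_0,Z_0')$ is optimal for $\mathbf W_2$. Both curves solve the equation above in $L^2$. Thus $\rho_t=\|Z_t-Z_t'\|_{L^2}$ satisfies
\[
\rho_t\le\rho_0+\int_0^t\varpi(\rho_s)\,\mathrm ds .
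\]
Osgood's lemma gives $\rho_t\le e(\rho_0/e)^{\exp(-\kappa t)}$ as long as this bound is at most $1$. This proves the estimate, and the case $\rho_0=0$ gives uniqueness.
\end{proof}

\subsection{Contraction and uniform bounds for the averaged iteration}\label{sec:avg}

Let $y^k=a^k/a$, and let $R^k$ be the attention matrix in \eqref{eq:avg}. Since $Ka^k=(Py^k)/a$,
\[
y^{k+1}=\sqrt{y^k/(Py^k)},\qquad R^k_{ij}=P_{ij}\,y^k_j/(Py^k)_i .
\]
The Hilbert projective distance between $a^k$ and $a$ is $h_k=\max_i\log y_i^k-\min_i\log y_i^k$, and
\begin{equation}\label{eq:sandwich}
e^{-h_k}P\le R^k\le e^{h_k}P .
\end{equation}

\begin{proposition}\label{prop:contract}
For every $X$ and every $k\ge0$, we have $h_k\le\min\{\frac12\log n,\ n2^{-k/2}\}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:loc}, the entries of $y^0=1/a$ lie in $[1,\sqrt n]$. The oscillation of $\log(Py^k)$ is at most $h_k$. Hence $h_{k+1}\le h_k\le\frac12\log n$.

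Let $\mathcal E(y)=|y-1/y|^2$, and write $y=y^k$, $z=1/y$. Jensen's inequality gives $1/(Py)\le Pz$, so that
\[
\mathcal E(y^{k+1})+2n=\sum_i\Big\{\frac{y_i}{(Py)_i}+\frac{(Py)_i}{y_i}\Big\}\le2\langle y,Pz\rangle .
\]
Since $0\preceq P\preceq I$,
\[
4\langle y,Pz\rangle=\langle y+z,P(y+z)\rangle-\langle y-z,P(y-z)\rangle\le|y+z|^2=\mathcal E(y)+4n .
\]
Thus $\mathcal E(y^{k+1})\le\mathcal E(y^k)/2$. We have $\mathcal E(y^0)\le n^2$, and $2|\log s|\le|s-1/s|$ for $s>0$. Therefore $h_k\le\mathcal E(y^k)^{1/2}\le n2^{-k/2}$.
\end{proof}

We next bound the perturbation introduced by a single step. Let $\alpha^k=\dot a^k/a^k$ and $s_i^k=\sum_jR^k_{ij}\eta_{ij}$.

\begin{lemma}\label{lem:step}
Let $|v|=1$, $L=\log n$ and $c_k=e^{h_k}$. For every $k\ge0$,
\[
\max_i|s_i^k|\lesssim\sqrt L,\qquad|s^k|\lesssim\sqrt{c_kL},\qquad|\mathrm D\hat S^k(X)v|\lesssim\sqrt{c_k}\,\big(L+\sqrt L\,|\alpha^k|\big).
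\]
\end{lemma}

\begin{proof}
Write $R=R^k$ and $r_{ij}=|x_i-x_j|$. The rows of $R$ sum to $1$. By \eqref{eq:sandwich} and Proposition~\ref{prop:contract}, its columns sum to at most $c_k$, and $R\le\sqrt nP\le\sqrt nK$. If $r_{ij}^2>6L$, then
\[
R_{ij}r_{ij}^2\le4\sqrt n\,e^{-r_{ij}^2/4}\le4/n .
\]
Hence the matrix $(R_{ij}r_{ij}^2)$ has row sums $\lesssim L$ and column sums $\lesssim c_kL$. Since $|\eta_{ij}|\le r_{ij}(|v_i|+|v_j|)$, this gives the first bound, and also
\[
|s^k|^2\le\sum_{i,j}R_{ij}\eta_{ij}^2\lesssim c_kL .
\]
With $J$ drawn from the $i$th row of $R$,
\[
(\mathrm D\hat S^k(X)v)_i=(Rv)_i+\operatorname{Cov}\big(x_J,\ \eta_{iJ}+\alpha^k_J\big).
\]
We have $|Rv|^2\le c_k$. By the Cauchy--Schwarz inequality, the squared norm of the covariance is $\lesssim L\sum_jR_{ij}(\eta_{ij}+\alpha_j^k)^2$. Summing over $i$ proves the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}(i) and (ii)]
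Part (ii) is Lemma~\ref{lem:step} with $k=0$, since $S^1=\hat S^0$, $\alpha^0=0$ and $c_0\le\sqrt n$.

For part (i), let $|v|=1$. Differentiating \eqref{eq:avg} gives
\[
\alpha^{k+1}=\tfrac12(I-R^k)\alpha^k-\tfrac12s^k .
\]
The matrix $(I-R^k)/2$ is non-expansive in the maximum norm. Hence $\max_i|\alpha_i^k|\lesssim k\sqrt L$, and $|\alpha^k|\lesssim k\sqrt{nL}$.

Let $k_0=\lceil2\log_2n\rceil+6$. For $k\ge k_0$, Proposition~\ref{prop:contract} gives $h_k\le1/8$. Then $c_k\le2$, and $|R^k_{ij}-P_{ij}|\le P_{ij}/7$ by \eqref{eq:sandwich}. It follows that $\|R^k-P\|\le1/7$. Since $\|I-P\|\le1$, we get $\|(I-R^k)/2\|\le4/7$. Summing the geometric series,
\[
|\alpha^k|\lesssim(4/7)^{k-k_0}k_0\sqrt{nL}+\sqrt L,\qquad k\ge k_0 .
\]
If $k\ge3\log_2n+7$, then $k-k_0\ge\log_2n$ and $(4/7)^{k-k_0}\le n^{-4/5}$. Thus $|\alpha^k|\lesssim\sqrt L$, and Lemma~\ref{lem:step} concludes the proof.
\end{proof}

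\subsection{A lower bound for the alternating iteration}\label{sec:alt}

We construct about $\sqrt n$ tokens, the hubs, that influence the first normalisation of about $n$ others, the leaves. We take two weakly linked copies of this configuration and perturb their hubs in opposite directions. The alternating iteration is slow to remove the resulting imbalance.

\begin{proof}[Proof of Theorem~\ref{thm:iter}(iii)]
Let $m$ be the largest power of $2$ with $2(m^2+m)\le n$. Then $12m^2>n$, so it suffices to show that $\Lip(S^k)\ge\sqrt m/(100k)$. The map $S^k$ commutes with common translations of the tokens, so $\Lip(S^k)\ge1$. We may therefore assume that $k\le m/100$.

\emph{The configuration.} Let $N=m^2$, $r^2=\log N$ and $d_0=\lceil\log^2n\rceil\ge r^4$. For a linear map $G:\mathbb F_2^{\log_2N}\to\mathbb F_2^{d_0}$, set
\[
z_w=rd_0^{-1/2}\big((-1)^{(Gw)_l}\big)_{l\le d_0},\qquad w\in\mathbb F_2^{\log_2N}.
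\]
By linearity, $D=\sum_{w'}e^{-|z_w-z_{w'}|^2/2}$ does not depend on $w$. If $G$ is uniformly random, each term with $w'\ne w$ has mean $N^{-1}\cosh(r^2/d_0)^{d_0}\le\sqrt e/N$. We can thus fix $G$ with $1\le D\le3$.

Let $\lambda=1-1/(2k)$, and define $b>0$ by $\tanh(b^2)=\lambda$. Then $b^2\ge1/2$ and $\lambda^k\ge1/2$. For each sign $\sigma\in\{-1,1\}$, place in $\R^{d_0+2}$ the $N$ leaves $(z_w,0,\sigma b)$ and $m$ hubs at $(0,1,\sigma b)$. By Lemma~\ref{lem:pad}, it suffices to consider these $2(N+m)$ tokens.

\emph{The iterates.} Let $\gamma=e^{-1/2}$. The kernel between a leaf and a hub of the same sign is $\gamma/m$, and opposite signs multiply any entry by $e^{-2b^2}$. Hence $u^j$ takes one value on the hubs and one on the leaves. Their ratio $t_j$ satisfies $t_0=1$ and
\[
t_j=\frac{D+\gamma t_{j-1}}{m(\gamma+t_{j-1})}\le\frac D{\gamma m},\qquad j\ge1,
\]
where we used $\gamma^2\le D$. At step $j$, a leaf gives the hubs total attention $\theta_j=\gamma t_{j-1}/(D+\gamma t_{j-1})$. Therefore
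\[
1/6\le\theta_1\le1/2,\qquad\theta_j\le1/m\quad(j\ge2).
\]
Let $\theta_j'\in[0,1]$ be the total attention that a hub gives the leaves. If $J$ is drawn from row $i$ at any step, then its type and its sign $\sigma_J$ are independent, and $\E\sigma_J=\lambda\sigma_i$.

\emph{The derivative.} Let $v_i=(0,\sigma_i,0)$ on the hubs and $v_i=0$ on the leaves, so that $|v|^2=2m$. For a leaf and a hub, $\eta$ equals minus the sign of the hub. For two tokens of the same type, $\eta=0$. Differentiating \eqref{eq:alt} gives
\[
\dot u^j_i/u_i^j=-\E\big[\dot u^{j-1}_J/u_J^{j-1}+\eta_{iJ}\big],
\]
with $J$ drawn from row $i$ at step $j$. By induction, $\dot u_i^j/u_i^j$ equals $\sigma_ip_j$ on the leaves and $\sigma_iq_j$ on the hubs, where $p_0=q_0=0$ and
\begin{align*}
p_j&=-\lambda\{(1-\theta_j)p_{j-1}+\theta_j(q_{j-1}-1)\},\\
q_j&=-\theta_j'(\lambda p_{j-1}-1)-(1-\theta_j')\lambda q_{j-1}.
\end{align*}
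We have $p_1=\lambda\theta_1$ and $|q_1|\le1$. If $j\ge2$, $|p_{j-1}|\le1$ and $|q_{j-1}|\le2$, then
\[
|q_j|\le2,\qquad|p_j+\lambda p_{j-1}|\le4/m .
\]
It follows by induction that $|p_j|\le1/2+4j/m\le1$ and $|q_j|\le2$ for all $j\le k$. Hence
\[
|p_k|\ge\lambda^k\theta_1-4k/m\ge1/12-1/25\ge1/25 .
\]
The last coordinate of the output at a leaf $i$ is $b\,\E\sigma_J$. By the independence of type and sign, its derivative is
\[
b\operatorname{Cov}\big(\sigma_J,\ \dot u_J^{k-1}/u_J^{k-1}+\eta_{iJ}\big)=-b(1-\lambda^2)p_k/\lambda .
\]
Since $1-\lambda^2\ge1/(2k)$, this has absolute value at least $1/(100k)$. There are $2m^2$ leaves, so $|\mathrm DS^k(X)v|/|v|\ge\sqrt m/(100k)$.
\end{proof}

\subsection{Untied queries and keys}\label{sec:untied}

\begin{proof}[Proof of Proposition~\ref{prop:untied}]
(i) Let $P=P^A(X)$ and $H_{ij}=\dot P_{ij}/P_{ij}$. The matrix $H$ differs from $v_i^\top Ax_j+x_i^\top Av_j$ by a matrix of the form $\alpha_i+\beta_j$, and it is orthogonal to all such matrices for the weights $P_{ij}$. Hence
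\[
\sum_{i,j}P_{ij}H_{ij}^2\le\sum_{i,j}P_{ij}(v_i^\top Ax_j+x_i^\top Av_j)^2\le4\|A\|^2R^2|v|^2 .
\]
The derivative of $S_A(X)_i$ is $(Pv)_i+\sum_jP_{ij}H_{ij}x_j$. By the Cauchy--Schwarz inequality, the full derivative has norm at most $(1+2\|A\|R^2)|v|$. The upper bound follows because the domain is convex.

If half of the tokens are at $x$ and half at $-x$, the outputs are $\pm\tanh(x^\top Ax)x$. For $A=\diag(1,-1)$ and $x$ proportional to $(1,1)$, the Jacobian of $x\mapsto\tanh(x^\top Ax)x$ is $2x(Ax)^\top$. Its norm is $2|x|^2$, and we let $|x|\uparrow R$.

(ii) As $t\to\infty$, $P^A(tX)$ converges to the matrix $P^\infty(X)$ of largest entropy among the doubly stochastic maximisers of $\sum_{i,j}P_{ij}x_i^\top Ax_j$ \citep{cominetti}. The maps $S_A(tX)/t$ all have the same Lipschitz constant, so their limit $X\mapsto P^\infty(X)X$ is continuous.

Suppose that $d=1$ and $A<0$. For distinct tokens, $P^\infty$ is the order-reversing permutation. For small $\delta>0$, the first output is then $1$ at $X=(-\delta,\delta,1)$ and $\delta$ at $X=(\delta,-\delta,1)$. This contradicts continuity, so $A\ge0$.

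Now let $d\ge2$ and $n\ge4$. The function $P^\infty$ takes finitely many values, at most one for each face of the polytope of doubly stochastic matrices. For two distinct values $P,P'$, the subspace $\{X:(P-P')X=0\}$ has codimension at least $2$. The complement $U$ of these subspaces is therefore open, dense and connected. Continuity of $P^\infty(X)X$ forces $P^\infty$ to be locally constant on $U$, and hence equal there to a single matrix $\bar P$.

By density, $\bar P$ is a maximiser for every $X$. It commutes with all permutation matrices, because $P^\infty$ is equivariant under relabelling. Its off-diagonal entries are therefore equal. There are two cases.

If these entries are positive, every permutation without fixed points is a maximiser. At $X=(x,y,0,\dots,0)$, one such permutation has value $x^\top Ay$ and another has value $0$. Hence $A=0$.

Otherwise, for every $n\ge4$, the identity is a maximiser for all $X$. This means that $x\mapsto A^\top x$ is cyclically monotone. It is then the gradient of a convex function \citep[Theorem~24.8]{rockafellar}, so $A$ is symmetric and positive semidefinite.
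\end{proof}

\end{document}
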